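# Universal Approximation of Ensemble Forecasts over an Infinite Horizon: Every Bounded Flow in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-horizon approximation theorems for Neural ODEs usually compare individual trajectories, and therefore restrict the target dynamics. Chaotic systems are judged instead by their ensemble forecasts: the joint law of the initial state and of the trajectory over a window of fixed length at lead time $t$. We prove that approximating forecasts requires no assumption on the dynamics. Let the initial state be uniform on a bounded, connected, smooth domain of dimension $n\ge3$. Let the hypothesis class be linear and dense in $C^2$, as one-hidden-layer tanh networks are. Then the forecasts of every flow of bounded speed on this domain, autonomous or forced, are reproduced within $\varepsilon$ in Wasserstein distance for all $t\ge0$ by a finite autonomous Neural ODE in the same state space. We also determine when the weights need not be exact. Approximations that survive all $C^2$-small time-dependent perturbations exist if and only if the forecasts of the target converge as $t\to\infty$. This holds for mixing hyperbolic attractors and for non-isochronous oscillators whose frequency has almost everywhere nonzero derivative. It fails for an attracting hyperbolic limit cycle.

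## 1 Introduction

Ságodi and Park [1] showed that Neural ODEs can follow a multistable system for all time, from all but a small set of initial conditions. Their targets are Morse–Smale systems and certain continuous attractors. They leave out chaos, quasiperiodic motion, non-isochronous oscillators and forced systems, and they note that chaos calls for a statistical criterion.

This raises a question: with a statistical criterion, is there an infinite-horizon theorem for *all* dynamical systems? Approximating the vector field and letting the statistics follow faces three obstacles.

- **Unstable statistics.** Outside the hyperbolic setting, an arbitrarily small perturbation can change the long-run distribution completely.
- **No limit to match.** Forecasts need not converge. They can oscillate, or follow an arbitrary forcing signal forever, while the model is autonomous and has finitely many weights.
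- **Loss of spread.** An ensemble spread around an oscillation can be gathered into one phase by an arbitrarily weak resonant input.

We answer the question affirmatively in dimension at least three. We then identify exactly which targets can be approximated without fine-tuning.

### 1.1 Main Results (Informal)

In both statements the state space is a bounded, connected, smooth domain of dimension $n\ge3$, the target has bounded speed, and the hypothesis class is linear and dense in $C^2$.

> **Theorem U** (Universality, Informal; see Theorem 2). *For every target, some finite autonomous Neural ODE has ensemble forecasts within $\varepsilon$ of the target's at every lead time $t\in[0,\infty)$.*

> **Theorem R** (Robustness, Informal; see Theorem 3). *For every $\varepsilon$ such a model can be made to tolerate all small smooth time-dependent perturbations if and only if the forecasts of the target converge.*

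### 1.2 Contributions

1. We prove an **infinite-horizon universal approximation theorem with no hypothesis on the dynamics**. It needs no hyperbolicity, contraction, mixing or physical measure.
2. The **hidden layer does not depend on the target**. For a given accuracy, window and speed bound, only output weights change.
3. We give a **necessary and sufficient condition for robust approximation**. Its proof uses chaos in the model to keep an ensemble spread in phase.

**Scope.** Our criterion is weaker than the $\varepsilon$-$\delta$ closeness of [1], and our classes are dense in $C^2$ where theirs are dense in $C^1$. The models reproduce the statistics of trajectories. Their vector fields need not resemble that of the target.

### 1.3 Related Work

Classical approximation theorems for recurrent networks hold on finite intervals [2]. Time-uniform theorems assume incremental stability or contraction [3, 4], or the attractor structure of [1]. For chaotic targets, Park, Yang and Chandramoorthy [5] derive statistical accuracy from hyperbolicity and shadowing. Recent work proposes training losses for long-run statistics [6], and time-dependent ODEs for ensemble prediction with finite-horizon bounds [7]. Bournez and Pouly [8] construct a polynomial ODE that approximates any continuous function on the real line, using one exactly chosen initial condition and unbounded state variables. We know of no earlier result that controls the forecasts of an arbitrary target for all time.

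Theorem U uses wandering domains near homoclinic tangencies, introduced by Colli and Vargas [9] and developed by Kiriki and Soma [10]. Berger and Biebler [11] obtained such domains in finite-parameter families. We take two ideas from them: return times that grow with ratio $3/2$, and the use of several parameters to hold the most recent tangencies in place. Kiriki, Nakano and Soma [12] prescribe the itinerary of a wandering domain on a set of times of density one, using infinitely many local perturbations. We need to prescribe every step, and the elapsed time as well, inside a finite-dimensional family. Lemma B.3 does this by an argument in the spirit of Newhouse's gap lemma [13].

Theorem R uses Plykin's attractor [14] and the method of standard pairs [15].

## 2 Preliminaries

Throughout, $n\ge3$ and $\mathcal X\subset\mathbb R^n$ is a bounded connected open set with smooth boundary. Its diameter is $D$, and $\mu$ is normalized Lebesgue measure on it. A vector field is *inward* if it points strictly into $\mathcal X$ along $\partial\mathcal X$.

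**Definition 1 (Hypothesis class).** $\hat{\mathcal F}$ is a linear subspace of $C^2(\bar{\mathcal X},\mathbb R^n)$ that is dense in the $C^2$ norm. A *Neural ODE* is a system $\dot x=\hat f(x)$ with $\hat f\in\hat{\mathcal F}$.

*Remark.* One-hidden-layer networks of all widths form such a class for every smooth non-polynomial activation [16, Theorem 4.1]. So do polynomial vector fields.

**Definition 2 (Target).** A *target of speed $v$* is a random $v$-Lipschitz path $\omega:[0,\infty)\to\bar{\mathcal X}$ whose initial point has law $\mu$.

A $C^1$ field $f$ whose flow $\varphi$ keeps $\bar{\mathcal X}$ forward invariant defines a target by $\omega(t)=\varphi(t,x)$ with $x\sim\mu$. We identify $f$ with this target. Systems $\dot x=f(x,u(t))$ of bounded speed that stay in $\bar{\mathcal X}$ are also targets, for any fixed or random input $u$.

## 3 Approximation Metric

Fix a window length $H\ge0$. The *window at time $t$* of a path $\omega$ is the path $\omega^t(s)=\omega(t+s)$, $0\le s\le H$. We use the supremum distance on windows, and the larger of the two distances on pairs consisting of a point and a window. $W$ denotes the Wasserstein-1 distance.

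**Definition 3 (Forecast distance).** The *forecast* at lead time $t$ is the law $\mathcal P_t$ of $(\omega(0),\omega^t)$. The *forecast distance* between two targets is
$$d_\infty(\omega,\hat\omega)=\sup_{t\ge0}W(\mathcal P_t,\hat{\mathcal P}_t).$$

Because the initial state is part of the forecast, this distance detects basins of attraction, transients and phases. No time average is taken.

**Proposition 1 (Meaning of the metric).**

1. Suppose two flows are $\varepsilon$-$\delta$ close, that is, $\mu\{x:\sup_t|\varphi(t,x)-\hat\varphi(t,x)|\ge\varepsilon\}<\delta$. Then $d_\infty\le\varepsilon+\delta D$.
2. Suppose $d_\infty<\varepsilon\delta$. Then for each $t$ the two systems can be coupled so that, with probability above $1-\delta$, their initial states and their windows at time $t$ both differ by less than $\varepsilon$.
3. For every Lipschitz observable $\Psi$ and all $t\ge0$,
$$|\mathbb E\Psi(\omega(0),\omega^t)-\mathbb E\Psi(\hat\omega(0),\hat\omega^t)|\le\operatorname{Lip}(\Psi)\,d_\infty .$$

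*Proof.* For (1), start both flows at the same point. For (2), apply Markov's inequality to a nearly optimal coupling. Part (3) holds for any coupling; take the infimum. ∎

Part (3) covers correlation functions, and expectations under any Lipschitz initial density.

## 4 Main Results

### 4.1 Universal Approximation for Arbitrary Targets

**Theorem 2 (Universality).** For all $v,\varepsilon>0$ and $H\ge0$ there are finitely many $\hat g,\hat h_1,\dots,\hat h_p\in\hat{\mathcal F}$ with the following properties. The field
$$\hat f_\theta=\hat g+\sum_l\theta_l\hat h_l$$
is inward for every $\theta\in[-1,1]^p$. For every target $\omega$ of speed $v$, some such $\theta$ gives $d_\infty(\omega,\hat f_\theta)<\varepsilon$.

*Proof Sketch* (full proof in App. B).

**Step 1: A finite ensemble.** Finitely many paths can carry the correct law at every time. We split them into groups and redraw one group at a time from the target. At any moment only one group is travelling to its new positions.

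**Step 2: A family of horseshoes and folds.** We build a smooth field whose orbits can move between any two nearby small sections, in many different ways. Occasional passages through a fold undo the expansion of the horseshoe, so a whole cube of initial conditions travels together.

**Step 3: Tuning after approximation.** We replace this field by a network. Successive digits of twelve parameters per path then keep the cube on its assigned path, and on schedule, forever. ∎

*Remark (Interpretation).* For one-hidden-layer networks, all the fields $\hat f_\theta$ share one hidden layer. A single width therefore serves every target of speed $v$, for all time.

### 4.2 Robust Approximation

**Definition 4 (Robust approximation).** A $C^2$ field $\hat f$ *robustly $\varepsilon$-approximates* $\omega$ if there is $\eta>0$ with the following property. For every perturbation $p$ with $\|p\|_{C^2([0,\infty)\times\bar{\mathcal X})}<\eta$, the system $\dot x=\hat f(x)+p(t,x)$ stays in $\bar{\mathcal X}$ and is within forecast distance $\varepsilon$ of $\omega$.

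These perturbations include small rounding errors in the weights, small smooth drift of the weights, and weak external inputs.

**Theorem 3 (Robustness).** For every target $\omega$ and every $H\ge0$, the following are equivalent.

1. The forecasts $\mathcal P_t$ converge as $t\to\infty$.
2. For every $\varepsilon>0$, some $\hat f\in\hat{\mathcal F}$ robustly $\varepsilon$-approximates $\omega$.
3. For every $\varepsilon>0$, some $C^2$ field satisfies Definition 4 with $p$ restricted to inputs $p(t)$ that do not depend on $x$.

*Proof Sketch* (full proof in App. C). A weak random input makes the averaged forecasts of any model asymptotically periodic. Two inputs with incommensurable periods then force convergence, which gives (3)⇒(1).

For (1)⇒(2), we represent the limiting law by a long loop traversed with uniform phase. On each lap, a hyperbolic attractor draws a slightly different speed for each orbit. This spreads the phase again within a single lap, before a small perturbation can gather it. ∎

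**Corollary 4 (Examples).** Robust approximation to every accuracy is possible for:

- (a) $C^2$ flows in which almost every orbit either converges to a point or lies in the basin of a topologically mixing hyperbolic attractor;
- (b) the non-isochronous oscillator $\dot\vartheta=w(I)$, $\dot I=0$, $\dot y=-y$ on a solid torus, where $w\in C^1$ and $w'\ne0$ almost everywhere.

It is impossible for any flow with an attracting hyperbolic limit cycle in $\mathcal X$.

*Proof.* For a flow, the window is a continuous function of the current state. Forecasts therefore converge exactly when $\varphi(t,\cdot)_*\rho$ converges weakly for every probability measure $\rho\ll\mu$.

In (a) this follows from dominated convergence and from [17, Theorem 5.3]. That theorem says that absolutely continuous measures in the basin of a mixing $C^2$ hyperbolic attractor converge to its SRB measure. In (b) it follows from the Riemann–Lebesgue lemma, because $w(I)$ has a density.

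For a limit cycle, let $\rho$ be uniform on a small ball in the basin on which the asymptotic phase is nearly constant. Its image stays concentrated near a point that keeps moving around the cycle. ∎

*Remark (Isochrony).* The trajectory theorem of [1] requires the cycles in a continuous family to share one period. For robust forecasts, variation of the period helps. A single limit cycle is the fragile case, so the fragility of period matching noted in [1] persists for every architecture.

## 5 Discussion

**Summary.** In dimension at least three, finite Neural ODEs reproduce the ensemble forecasts of every bounded flow for all time. They can do so robustly exactly when those forecasts converge.

**Limitations.**

*Mechanism.* The model in Theorem 2 is a finite ensemble of programmed paths. Agreement of forecasts, even for all time, therefore does not identify the mechanism of the target.

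*Long lags.* We compare the initial state and one window of fixed length. Correlations between two late times more than $H$ apart are not controlled.

*Static perturbations.* The necessity in Theorem 3 uses time-dependent inputs. We do not know whether robustness to constant changes of the weights alone forces convergence.

*Size, learning and low dimension.* We give no bounds on width and no training procedure, and we do not treat $n\le2$.

---

**Classical results and new arguments.** The appendices use the following without proof: general position and tubular neighborhoods, smooth dependence of flows on their data, Plykin's attractor with the usual cone and distortion estimates, and Doeblin's theorem. The last two are stated where they are needed.

## A Definitions and Background

Rescale time so that $v=1$, and assume $\varepsilon<1/2$. The letter $C$ denotes constants that depend only on $\mathcal X$. It suffices to prove both theorems with error $C\varepsilon$.

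Any two points of $\bar{\mathcal X}$ are joined in $\bar{\mathcal X}$ by a path of length at most $C$ times their distance. In particular, there is a *transit time* $\Delta>0$ in which a $1$-Lipschitz path can join any two points.

### A.1 Realizing prescribed transitions

A *cell* is a closed axis-parallel cube in $\mathcal X$. A *section* is a closed horizontal $(n-1)$-cube in $\mathcal X$, which we regard as its own top face. Both are called *boxes*. Top faces carry coordinates obtained by translation and scaling, and $\mathbf e_n$ is the upward unit vector.

Fix finitely many disjoint boxes of diameter less than $\varepsilon$. A *branch* $e$ consists of:

- a convex body $\Omega_e$ in the top face of a box;
- a smooth orientation-preserving embedding $F_e$ of $\Omega_e$ into the interior of a section;
- a smooth *duration* $R_e:\Omega_e\to(0,\infty)$;
- a continuous *guide* $c_e:[0,1]\to\bar{\mathcal X}$ that starts and ends within $3\varepsilon$ of these two boxes.

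**Lemma A.1 (Tubes).** Let finitely many branches have pairwise disjoint domains and pairwise disjoint images. Then there is a smooth inward field $g$, equal to $\mathbf e_n$ near the boxes, with the following property. For $z$ in a neighborhood of $\Omega_e$, the orbit of $z$ reaches $F_e(z)$ at time $R_e(z)$, and at time $sR_e(z)$ it is within $C\varepsilon$ of $c_e(s)$.

*Proof.* Enlarge the domains slightly, and enlarge the boxes to disjoint solid boxes in $\mathcal X$. Pick an interior point $z_e\in\Omega_e$.

Change each guide by at most $C\varepsilon$ so that it lies in $\mathcal X$, leaves $z_e$ vertically, reaches $F_e(z_e)$ vertically from below, and otherwise avoids the interiors of the enlarged boxes. For the last property, make it miss their centers and project it radially onto their boundaries. Since $n\ge3$, a further small change makes the guides smooth embedded arcs that are disjoint except possibly at their endpoints.

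Choose a thin tube $\Xi_e(s,w)$ around each arc, for $s\in[0,1]$ and small $w\in\mathbb R^{n-1}$, with
$$\Xi_e(s,w)=z_e+w+s\mathbf e_n\ \text{ near }s=0,\qquad \Xi_e(s,w)=F_e(z_e+w)-(1-s)\mathbf e_n\ \text{ near }s=1.$$
This is possible because orientation-preserving germs are isotopic. Both formulas make sense for all $w\in\Omega_e-z_e$.

Put $\Psi_e(s,z)=\Xi_e(s,\chi(s)(z-z_e))$. Here $0<\chi\le1$, $\chi=1$ very near the ends, and $\chi$ is tiny outside the two end intervals. By convexity, the $\Psi_e$ are embeddings whose images meet only on the sections.

On each image let $g$ be a positive multiple of $\partial_s\Psi_e$. Choose the multiple so that the elapsed time equals $s$ near $s=0$, equals $R_e(z)-(1-s)$ near $s=1$, and is uniformly close to $sR_e(z)$. Extend $g$ by a partition of unity. ∎

The tubes cross the sections transversally, in bounded time. So if a field is $C^2$-close to $g$, its arrival points and durations are $C^2$-close to $F_e$ and $R_e$, and its orbits remain within $C\varepsilon$ of the guides. This also holds jointly in parameters and in the starting time.

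### A.2 Sampling

**Lemma A.2 (Uniform sample size).** Fix $B>0$. For all $M_0$ large in terms of $B$ and $\varepsilon$, every law on $1$-Lipschitz paths in $\bar{\mathcal X}$ of duration at most $B$ is within $\varepsilon$, in $W$, of the uniform law on $M_0$ paths from its support. Repetitions are allowed.

*Proof.* By compactness, the paths of any given duration at most $B$ can be partitioned into $q$ Borel sets of diameter at most $\varepsilon/2$, where $q$ depends only on $B$ and $\varepsilon$. Round their masses to multiples of $1/M_0$. The total cost is at most $\varepsilon/2+qD/M_0$. ∎

Fix grid cubes $Q\subset\mathcal X$ of diameter less than $\varepsilon$ that cover measure at least $1-\varepsilon$. Let $\mathcal P^Q_t$ be the law of $\omega^t$ given $\omega(0)\in Q$. Coupling cube by cube gives
$$d_\infty(\omega,\hat\omega)\le C\varepsilon+\sup_{Q,t}W(\mathcal P_t^Q,\hat{\mathcal P}_t^Q).\tag{1}$$

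To *divide $Q$ into $M$ cells*, where $M$ is an $n$-th power, we cut it into $M$ equal cubes and shrink each so that it loses a fraction $\varepsilon$ of its volume. We also fix an $n$-th power $G\ge1/\varepsilon$.

## B Proof of Theorem 2

**Proposition B.1 (Following finitely many paths).** Let $K_1,\dots,K_M$ be disjoint cells of diameter less than $\varepsilon$, and put $\Theta=[-1,1]^{12M}$. There is a family of inward fields $\hat f_\theta=\hat g+\sum_l\theta_l\hat h_l$ in $\hat{\mathcal F}$, $\theta\in\Theta$, with the following property. For any $1$-Lipschitz paths $\gamma_i:[0,\infty)\to\bar{\mathcal X}$ with $\operatorname{dist}(\gamma_i(0),K_i)\le\varepsilon$, there is $\theta\in\Theta$ such that
$$|\hat\varphi_\theta(t,x)-\gamma_i(t)|\le C\varepsilon\qquad\text{for all }i,\ x\in K_i,\ t\ge0.$$

We choose a large $L$, then a large $N$, then a small $\eta$. Constants in $O(\cdot)$ may depend on $L$ and on the data fixed before it. They do not depend on $N$, $\eta$ or the paths. Put
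$$r=L^{-1/2},\qquad \nu=L^{-12},\qquad \kappa=3/L,$$
$$N_k=8\lceil N(3/2)^k\rceil,\qquad m_k=N_k/8,\qquad s_k=L^{-4N_k},\qquad T_0=0,\qquad T_k=T_{k-1}+N_k .$$
For large $N$ we have $N_{k+1}\le1.51N_k$ and $N_{k+12}\ge129N_k$. Index the parameters as $\theta_{i,k}$, with $1\le i\le M$ and $k$ taken modulo $12$.

### B.1 The family

Between the cells, place finitely many tiny disjoint sections so that every point of $\bar{\mathcal X}$ is within $2\varepsilon$ of one. Give each section coordinates $(x,y)\in[-4,4]\times[-4,4]^{n-2}$, and write $y=(y^1,y^\perp)$. A *link* is an ordered pair of sections, possibly equal, at distance at most $10\varepsilon$. All branches in this appendix have guides of length at most $C\varepsilon$.

A *kind* consists of a link, a duration $\varepsilon/2$ (*short*) or $3\varepsilon/2$ (*long*), and a rate $\lambda\in\{2/L,\,1/(2L),\,\nu\}$. Let $k_0-1$ be the number of kinds; it does not depend on $L$.

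Split the *slots* $(10/L)\mathbb Z\cap[-1,1]$ into $k_0$ arithmetic progressions of step $\sigma=10k_0/L$, and give one progression to each kind. Every branch will have its own slot $a_e$. Except for entries, its domain is $\Omega_e=\{|x-a_e|\le2/L,\ |y|\le2\}$. There are three types of branch.

- **Regular.** There is one for each kind and each slot of its progression:
$$F_e(x,y)=\big(L(x-a_e),\ a_e+\lambda_ey^1,\ \nu y^\perp\big).$$
- **Fold.** There is one for each link and each parameter, with duration $\varepsilon$:
$$F_e(x,y)=\big(L(x-a_e)^2-ry^1+\theta_{i,k},\ a_e+(x-a_e)/L,\ \nu y^\perp\big).$$
- **Entry.** There is one for each cell $K_i$, with duration $\varepsilon$. It shrinks the top face of $K_i$ to a cube of diameter $s_0^2$ centered at $(\theta_{i,0},a_e,0)$, in a section within $2\varepsilon$ of $K_i$.

Folds and entries take their slots from the last progression. A regular branch is *central* if $|a_e|\le\sigma$.

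All these maps are orientation-preserving embeddings. Their domains are disjoint, and their images lie in the disjoint strips $|x|\le2$, $|y^1-a_e|\le4/L$. Lemma A.1 realizes them for $\theta=0$ by a field $g$.

Just below each section we have $g=\mathbf e_n$. In this layer, under the strip of a fold or an entry, add a bump field in the $x$ direction that shifts arrivals by exactly $\theta_{i,k}$. This gives a smooth family $g+\sum_l\theta_lh_l$ that realizes the branches for all $\theta\in\Theta$.

Approximate $g$ and the $h_l$ in $C^2$ by members of $\hat{\mathcal F}$. If the approximation is fine enough, the new transition maps $\hat F_e$ and the new durations differ from the old ones by at most $\eta$ in $C^2(\Omega_e\times\Theta)$. We take $\eta\le s_0^2$. The family is now fixed. It remains to choose $\theta$.

### B.2 Pseudo-orbits through tangencies

Given $\gamma_i$, let $u_1$ be the section reached by the entry of $K_i$. For $j\ge2$, let $u_j$ be a section within $2\varepsilon$ of $\gamma_i(j\varepsilon)$. Each $(u_j,u_{j+1})$ is a link.

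A *code* for $\gamma_i$ is a sequence of branches $(e_j)_{j\ge0}$ such that:

- $e_0$ is the entry of $K_i$;
- for $j\ge1$, the branch $e_j$ has link $(u_j,u_{j+1})$;
- for $k\ge1$, the branch $e_{T_k}$ is the fold with parameter $\theta_{i,k}$;
- all other branches are regular.

To a code and a parameter $\theta$ we attach points $z_j=(x_j,y_j)\in\Omega_{e_j}$, column vectors $p_j$ and row vectors $q_j$ in $\mathbb R^{n-2}$, for $j\ge1$. We require $|p_j|,|q_j|\le1$. These vectors are unstable and stable slopes. Write
$$\mathbf J_j=D\hat F_{e_j}(z_j)=\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}$$
in the splitting $(x,y)$. At a regular step we require
$$z_{j+1}=\hat F_{e_j}(z_j),\qquad p_{j+1}=\frac{\mathbf C+\mathbf Dp_j}{\mathbf A+\mathbf Bp_j},\qquad q_j=\frac{q_{j+1}\mathbf D-\mathbf B}{\mathbf A-q_{j+1}\mathbf C}.$$
The last two equations say that
$$(1,-q_{j+1})\mathbf J_j=(\mathbf A-q_{j+1}\mathbf C)(1,-q_j),\qquad(-p_{j+1},\mathrm{Id})\mathbf J_j=(\mathbf D-p_{j+1}\mathbf B)(-p_j,\mathrm{Id}).\tag{2}$$
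At a fold we require $y_{j+1}=\hat F^y_{e_j}(z_j)$, $p_{j+1}=0$, $q_j=0$, and the tangency condition
$$(1,-q_{j+1})\,\mathbf J_j\begin{pmatrix}1\\p_j\end{pmatrix}=0.\tag{3}$$
At the entry, $\hat F_{e_0}(z_0)$ means the arrival point of the center of $K_i$. We let $y_1$ be its $y$-coordinate and set $p_1=0$.

The $x$-equation is not imposed at folds or at the entry. Its residual is the *gap*
$$V_k=\hat F^x_{e_{T_k}}(z_{T_k})-x_{T_k+1},\qquad k\ge0.$$

**Lemma B.2 (Existence and locality).** These equations have a unique solution $Z_j=(x_j,y_j,p_j,q_j)$, with the following properties.

1. We have $|x_j-a_{e_j}|\le3/(2L)$, $|y_j|\le3/2$ and $p_j,q_j=O(\eta)$. At folds, $x_j-a_{e_j}=O(\eta)$.
2. $Z_j$ and $V_k-\theta_{i,k}$ are $O(\eta)$-Lipschitz in $\theta$.
3. If two codes agree within distance $d$ of step $j$, their values of $Z_j$ differ by $O(\kappa^d)$.
4. If step $T_k+1$ is central, then $|V_k-\theta_{i,k}|\le2r$.

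*Proof.* At a regular step, write the $x$-equation as
$$x_j=a_{e_j}+\frac{x_{j+1}+O(\eta)}{L}.$$
At a fold, write (3) as
$$x_j=a_{e_j}+\frac{rp_j^1+q^1_{j+1}/L+\nu\,q^\perp_{j+1}p_j^\perp+O(\eta)}{2L}.$$
The $O(\eta)$ terms are $O(\eta)$-Lipschitz in all variables, including $\theta$.

The whole system now expresses $Z_j$ as a function of $Z_{j-1},Z_j,Z_{j+1}$. This function respects the stated domains. It is $\kappa$-Lipschitz for the largest of the norms of the components, and $O(\eta)$-Lipschitz in $\theta$.

The contraction principle gives existence, uniqueness and (2). Iterating the Lipschitz bound $d$ times gives (3). The remaining bounds follow directly from the equations, since $\sigma\ll r$. ∎

### B.3 Closing a gap without moving the parameters

**Lemma B.3 (Two-sided matching).** Let $k\ge1$, $T=T_k$, $m=m_k$ and $\|\theta\|_\infty\le3r$. Suppose that steps $T\pm1,\dots,T\pm m$ are central. We can replace them, in the order $T+1,T-1,T+2,T-2,\dots$, so that afterwards $|V_k|\le\kappa^m$. The duration of each new branch may be chosen freely when its turn comes, and the new branches after the fold have rate $\nu$.

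*Proof.* The new branches before the fold will have rate $2/L$ or $1/(2L)$. Call $|j-T|$ the *depth* of step $j$. In this proof, $i$ denotes a depth.

**Step 1: Sensitivities.** For the current code, define covectors by $\ell_{T+1}=(1,-q_{T+1})$ and $\ell_j=\ell_{j+1}\mathbf J_j$. By (2) and (3), for $1\le i\le2m+1$,
$$\ell_{T+i}=I_i\,(1,-q_{T+i}),\qquad \ell_{T+1-i}=Y_i\,(-p_{T+1-i},\mathrm{Id}),$$
with scalars $I_i$ and row vectors $Y_i$. They satisfy
$$I_1=1,\qquad I_{i+1}=I_i\big(1/L+O(\eta)\big),$$
$$Y_1=(-r,0)+O(\eta),\qquad Y_{i+1}=Y_i\big(\operatorname{diag}(\lambda_{e_{T-i}},\nu,\dots,\nu)+O(\eta)\big).$$
Put $J_i=-Y_i^1$. Across the steps already replaced, the inequality $|Y_i^\perp|\le J_i$ is preserved, and $J_{i+1}=J_i(\lambda_{e_{T-i}}+O(\eta))$.

A replacement at depth $i$ changes $I_i$ and $J_i$ only by factors $1+O(\eta)$. Indeed, Lemma B.2(3) shows that the changes of the $Z_j$ have sum $O(1)$. At regular steps of smaller depth, the ratios $I_{i'+1}/I_{i'}$ and $J_{i'+1}/J_{i'}$ are $O(\eta)$-Lipschitz in the adjacent $Z_j$ and in $Y_{i'}^\perp/J_{i'}$. The last quantity obeys a contracting recursion that is $O(\eta)$-Lipschitz in the $Z_j$. So the relative changes of all the ratios have sum $O(\eta)$.

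**Step 2: The effect of one replacement.** Replace step $j_0=T\pm i$, and let its slot change by $\Delta a$. Put $S=I_i$ if $j_0>T$, and $S=J_i$ if $j_0<T$. We claim that
$$|\Delta V_k+S\,\Delta a|\le\sigma S.\tag{4}$$

Let $d_j$ be the change of $z_j$, so that $d_j=O(\kappa^{|j-j_0|})$. For $|j-T|\le 2m$, define remainders $\varrho_j$ by
$$d_{j+1}=\mathbf J_jd_j+\varrho_j-\mathbf 1_{j=T}\,(\Delta V_k,0).$$
Multiply by $\ell_{j+1}$ and sum. Since $\ell_j=O(\kappa^{|j-T|})$, the sum telescopes to
$$\Delta V_k=\sum_{|j-T|\le2m}\ell_{j+1}\varrho_j+O(\kappa^{2m}).$$
The recursions of Step 1 give $(3L)^{-i}=O(S)$ and $\ell_{j+1}=O\big(S(3L)^{|j-j_0|}\big)$. Also $3L\kappa^2=27/L\le1/2$. We estimate the terms in turn.

- The boundary term is $O(2^{-m}S)$.
- At regular steps $j\ne j_0$, we have $\varrho_j=O(\eta|d_j|^2)$. These terms sum to $O(\eta S)$.
- At the fold, $\varrho_T=O(|d_T^x|^2+\eta|d_T|^2)$, and $d_T^x=O(\min(\eta,\kappa^i))$. Since $\kappa^{3/2}\le1/(3L)$, this term is $O(\eta^{1/2}S)$.
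- At the replaced step, $\varrho_{j_0}=(-L\Delta a,\ \Delta a+y^1\Delta\lambda,\ 0)+O(\eta)$, with $|y^1\Delta\lambda|\le3/L$. This term differs from $-S\Delta a$ by at most $(3/L+O(\eta))S$.

Since $\sigma\ge20/L$, claim (4) follows for large $N$ and small $\eta$.

**Step 3: Alternating corrections.** We maintain the following at the start of round $i$:
$$|V_k|\le I_i/2,\qquad r/4\le J_i/I_i\le4r.\tag{5}$$
For $i=1$ this follows from Lemma B.2(4).

The old slot $a$ of step $T+i$ is central, so $a+V_k/I_i\in[-1,1]$. Every kind has a slot within $\sigma$ of this number. Using such a slot gives, by (4),
$$|V_k|\le2\sigma I_i\le J_i/2,$$
because $\sigma/r=10k_0L^{-1/2}$ is small. Correct step $T-i$ in the same way. Then
$$|V_k|\le2\sigma J_i\le10\sigma rI_i\le I_{i+1}/2,$$
because $\sigma rL=10k_0L^{-1/2}$ is small.

Give step $T-i$ the rate $2/L$ if $J_i/I_i\le r$, and the rate $1/(2L)$ otherwise. By Step 1, this restores the second half of (5). After $m$ rounds, $|V_k|\le I_{m+1}\le\kappa^m$. ∎

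### B.4 Choosing the codes and the parameters

We treat the $M$ codes simultaneously. Initially $\theta=0$, and all regular steps are central with rate $\nu$.

The *lag* of an interval of steps is the sum over that interval of (duration $-\,\varepsilon$), evaluated on the current pseudo-orbit. To *balance* a step against an interval means to make the step short if the lag of the interval is positive, and long otherwise. To *fill* a stretch means to replace its regular steps in increasing order by central branches of rate $\nu$, each balanced against all earlier steps.

**Initialization.** Fill all steps before $T_{12}-m_{12}$. Then solve $V_0=\dots=V_{11}=0$ for all $M$ codes. These $12M$ equations correspond one-to-one to the parameters. By Lemma B.2 they have the form $\theta=E(\theta)$, where $E$ is an $O(\eta)$-Lipschitz map bounded by $2r$. So they have a solution with $\|\theta\|_\infty\le2r$.

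**Stage $k\ge12$.** Assume $V_{k-12}=\dots=V_{k-1}=0$ for all codes. Do the following.

1. Apply Lemma B.3 at $T_k$. Balance each new step against the steps lying strictly between it and $T_k$.
2. Fill the stretch $T_k+m_k<j<T_{k+1}-m_{k+1}$.
3. Move $\theta$ so that $V_{k-11}=\dots=V_k=0$ for all codes.

By Lemma B.2(3), operations 1 and 2 change the earlier gaps by $O(\kappa^{m_k})$, and they leave $V_k=O(\kappa^{m_k})$. The gaps in operation 3 again correspond one-to-one to the parameters. By Lemma B.2(2), that operation is possible, and it moves $\theta$, and hence every gap, by $O(\kappa^{m_k})$.

For large $N$ these moves sum to less than $r$. So $\|\theta\|_\infty\le3r$ throughout, and $\theta$ converges. Each step is replaced at most once, so the codes converge too.

The gap $V_k$ vanishes after stage $k+11$, where stage $11$ is the initialization. Since $\kappa\le L^{-3/4}$, its final value satisfies
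$$|V_k|=O(\kappa^{m_{k+12}})=O(L^{-12N_k}),\qquad\text{so}\qquad|V_k|\le s_k^2.\tag{6}$$

**Lags of the final codes.** Whenever a step was balanced against an interval, the branches in that interval were already final. Durations are $O(\eta)$-Lipschitz. By Lemma B.2(3), all later changes of code therefore alter the lag of that interval by $O(\eta)$ in total.

Later changes of $\theta$ alter it by $O(\eta T_{k+1}\kappa^{m_k})=O(\eta)$ if the decision was made at stage $k$, and by $O(\eta T_{12})$ if it was made during initialization. For small $\eta$, every decision was thus based on the final lag up to an error $\varepsilon/10$.

A balanced step changes the lag by $\pm\varepsilon/2+O(\eta)$. Hence, in the two zones next to a fold, the lags measured from that fold stay within $\varepsilon$. In a filled stretch, the lag measured from step $0$ returns to $[-\varepsilon,\varepsilon]$ within ten steps and stays there. By induction on $k$,
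$$\text{every initial interval of a final code has lag at most }4\varepsilon\text{ in absolute value.}\tag{7}$$

### B.5 The whole cell follows the pseudo-orbit

Fix the final $\theta$ and a point of $K_i$. Let $z_j+d_j$ be the successive arrival points of its true orbit. Put
$$\alpha_j=|d_j^x-q_jd_j^y|,\qquad\beta_j=|d_j^y-p_jd_j^x|,$$
so that $|d_j|\le2(\alpha_j+\beta_j)$. While $d_j$ is small, Lemma B.2(1) keeps the orbit in $\Omega_{e_j}$. At regular steps, (2) and Taylor's formula give, for small $\eta$,
$$\alpha_{j+1}\le\tfrac32L\alpha_j+\alpha_j^2+\beta_j^2,\qquad\beta_{j+1}\le\tfrac32\lambda_{e_j}\beta_j+\alpha_j^2+\beta_j^2.\tag{8}$$

We claim that, for a constant $C_1\ge1$ independent of $N$ and $k$,
$$\alpha_{T_k+1}\le C_1s_k^2,\qquad\beta_{T_k+1}\le C_1s_k.\tag{9}$$
For $k=0$ this follows from the size of the entry image and (6).

Assume (9) for $k$. Induction on $j$ in (8) shows that, for $T_k<j\le T_{k+1}$,
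$$\beta_j\le2C_1s_k,\qquad\alpha_j\le16C_1^2s_k^2(2L)^{j-T_k-1}\le s_{k+1}/2.$$
The last inequality uses $2L\le L^{1.1}$ and $5.1N_{k+1}\le7.8N_k$, with $N$ large.

At these regular steps we therefore have $\beta_{j+1}\le2\lambda_{e_j}\beta_j+s_{k+1}^2/4$. At least $3N_{k+1}/4$ of them have rate $\nu$, and $2\nu\le L^{-11}$. It follows that $\beta_{T_{k+1}}\le s_{k+1}^2$.

At the fold $j=T_{k+1}$, write
$$d_j=d_j^x(1,p_j)+(0,\,d_j^y-p_jd_j^x).$$
By (3), the first term makes no linear contribution to $\alpha_{j+1}$. Using (6), we get
$$\alpha_{j+1}\le|V_{k+1}|+O(\beta_j+|d_j|^2)=O(s_{k+1}^2),\qquad\beta_{j+1}=O(s_{k+1}).$$
These implied constants do not involve $C_1$. This proves (9) for $k+1$.

So the orbit follows the code forever, and $\sum_j|d_j|=O(\sum_kN_{k+1}s_k)\le1$ for large $N$. Its cumulative durations differ from those of the pseudo-orbit by $O(\eta)$. Leaving the cell takes time at most $\varepsilon+O(\eta)$.

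By (7), the orbit arrives at $u_j$ within time $6\varepsilon$ of $j\varepsilon$. It stays within $C\varepsilon$ of $u_j$ until it arrives at $u_{j+1}$. Since $\gamma_i$ is $1$-Lipschitz, Proposition B.1 follows. ∎

### B.6 A finite ensemble with the right law at every time

*Full proof of Theorem 2.* Take an $n$-th power $M_0$ from Lemma A.2, for $B=G(H+\Delta)$. Divide every cube $Q$ into $GM_0$ cells, arranged in $G$ groups of $M_0$. Proposition B.1, applied to all these cells, gives a family $\hat f_\theta$ that does not depend on the target.

Now fix a target and a cube $Q$. Group $a\in\{1,\dots,G\}$ is *renewed* at time $0$ and at the times $(a+jG)(H+\Delta)$, $j\ge0$.

For each interval between consecutive renewals, use Lemma A.2 to choose $M_0$ paths that represent the target on that interval, conditioned on $\omega(0)\in Q$. Assign one to each cell of the group. The path of a cell follows its assigned piece, except during the last $\Delta$ units of time, when it travels to the start of its next piece. The resulting paths are $1$-Lipschitz and start in $Q$.

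The window at time $t$ meets the transit before a positive renewal time $t_*$ only if $t\in(t_*-\Delta-H,\,t_*)$. These intervals are pairwise disjoint across all groups. So at each time, all groups but at most one have a window law within $\varepsilon$ of $\mathcal P_t^Q$. The uniform law on all $GM_0$ windows is within $\varepsilon+D/G$ of $\mathcal P_t^Q$.

Proposition B.1 gives one $\theta$ for which every cell, in every cube, follows its path within $C\varepsilon$. By (1), $d_\infty(\omega,\hat f_\theta)\le C\varepsilon$. ∎

## C Proof of Theorem 3

The implication (2)⇒(3) is immediate.

### C.1 Robustness forces convergence

We use Doeblin's theorem [18, Chapter V, §5]. It states that if a Markov kernel $\Pi$ has a bounded density with respect to a finite measure, then for some integer $q\ge1$ the measures $\Pi^{qj}(x,\cdot)$ converge in total variation as $j\to\infty$, uniformly in $x$.

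Assume (3), and fix $\varepsilon$ with the corresponding $\hat f$ and $\eta$. Let $b$ be a smooth bump function of integral $1$ supported in $(0,1)$. For small $h>0$, consider the random input
$$p(t)=\sum_{j\ge0}b(t/h-j)\,U_j .$$
The $U_j$ are independent and uniform in a ball so small that $\|p\|_{C^2}<\eta$. Every realization has forecasts within $\varepsilon$ of $\mathcal P_t$. By convexity of $W$, so does their average $\bar{\mathcal P}_t$.

The states at the times $jh$ form a Markov chain on $\bar{\mathcal X}$. The derivative of the next state with respect to $U_j$ is $h(\mathrm{Id}+O(h))$. For small $h$, the kernel therefore has a bounded density with respect to $\mu$.

By Doeblin's theorem and the Markov property, $\bar{\mathcal P}_{qjh+s}$ converges as $j\to\infty$, uniformly in $s\in[0,qh]$. The curve $\bar{\mathcal P}_t$ is Lipschitz in $t$. It is thus asymptotic to a continuous periodic curve $\mathcal A_t$ of period $qh$.

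Repeating the argument with $h/\sqrt2$ gives a periodic curve $\mathcal A'_t$ with an incommensurable period. We have $\limsup_tW(\mathcal A_t,\mathcal A_t')\le2\varepsilon$. Every pair of phases is approached along some sequence $t\to\infty$, so $W(\mathcal A_s,\mathcal A'_{s'})\le2\varepsilon$ for all $s$ and $s'$. Therefore
$$\limsup_{t\to\infty}W(\mathcal P_t,\mathcal A_0')\le3\varepsilon .$$
Since $\varepsilon$ is arbitrary, $\mathcal P_t$ is Cauchy, and (1) follows. ∎

### C.2 A loop that keeps its phase spread

Let $\Gamma:\mathbb R\to\bar{\mathcal X}$ be $1$-Lipschitz and $P$-periodic. Let $\mathcal L_\Gamma$ be the law of its window at a uniformly random phase. We construct one branch, from a section to itself, whose orbits have window law close to $\mathcal L_\Gamma$ under every small perturbation.

**The attractor.** Plykin [14] constructed a smooth orientation-preserving embedding of a closed planar disc into its interior that has a hyperbolic attractor with one unstable direction and a dense basin. Its product with a linear contraction is a map $F:\Omega\to\operatorname{int}\Omega$ of the same type, on a convex body $\Omega\subset\mathbb R^{n-1}$.

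The usual cone and distortion estimates (see [15]) give an open neighborhood $U$ of the attractor with $F(\bar U)\subset U$, a continuous, strictly invariant cone field on $\bar U$, and a constant $C_0$. Call a unit-speed curve $z(s)$ in $U$ with a density $\rho$ *admissible* if it is tangent to the cones and
$$|z''|\le C_0,\qquad|(\log\rho)'|\le C_0 .$$
The estimates state the following. For every $\Lambda>1$ and all large $m$, the map $F^m$ stretches every admissible curve by at least $\Lambda$ at each point. The image curve and density are admissible with $C_0/2$ in place of $C_0$.

Some point of $\operatorname{int}\Omega\setminus F(\Omega)$ lies in the basin. Around a suitable iterate of it, choose a small cube $\mathcal B\subset U$ that is disjoint from $F^m(\Omega)$ for all large $m$, and whose first axis lies strictly inside the cones. Write its side as $3l/2$, with $l\le1/2$.

A *standard pair* is a curve $(t(s),z(s))$ of crossing times and crossing points, together with a probability density $\rho$, such that:

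- $(z,\rho)$ is admissible and has length in $[l,2l]$;
- $|t'|\le1$ and $|t''|\le1$.

**Lemma C.1 (A function that varies along every pair).** There are a smooth $\xi:\Omega\to[-1,1]$ and $\alpha>0$ such that, on every standard pair, the set $\{|(\xi\circ z)'|<\alpha\}$ has probability at most $\varepsilon$.

*Proof.* Put $\xi_0(z)=2^{-n}\sum_{j=1}^{n-1}2^j\cos z^j$. Along a line with unit direction $a$, its derivative is a sum of sinusoids with frequencies $|a_j|$. Among the terms sharing a nonzero frequency, the largest amplitude exceeds the sum of the others. The derivative is therefore a nonzero analytic function.

Unit segments form a compact family modulo periods. So for every $\varepsilon'>0$ there is $\alpha_0>0$ such that, on each unit segment, the derivative exceeds $2\alpha_0$ in absolute value outside a set of length $\varepsilon'$.

Take $\xi(z)=\xi_0(kz)$ with $k$ large. The dilated curves $kz$ have curvature at most $C_0/k$. On each piece of unit length, the derivative of $\xi_0$ is then within $\alpha_0$ of its derivative along a segment. Finally, $\rho$ is within a factor $e^{C_0}$ of the uniform density. Taking $\varepsilon'$ small and $\alpha=k\alpha_0$ proves the lemma. ∎

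**The branch.** Fix $c\in(0,1/4]$ with $cH\le\varepsilon$, and put $w=1+c\xi$. For large integers $N$ and $m$, the *loop branch* has domain $\Omega$ and
$$\text{map }F^m,\qquad\text{duration }R(z)=NP/w(z),\qquad\text{guide }s\mapsto\Gamma(sNP).$$
An orbit starting at $z$ thus runs $N$ times around $\Gamma$ at speed $w(z)$. We call one passage through this branch a *lap*.

**Lemma C.2 (Uniform spreading).** There are $N$, $m$ and a time $S$ with the following property. Realize the loop branch by Lemma A.1, and add any perturbation $p(t,x)$ of sufficiently small $C^2$ norm. Suppose a random orbit reaches the section no later than time $t_*+1$, and that the law of this crossing is a mixture of standard pairs. Then for every $T\ge t_*+S$, the law of its window at time $T$ is within $C\varepsilon$ of $\mathcal L_\Gamma$.

*Proof.* We choose a threshold $S_0$, then $N$, then $m$, and last the size $\eta$ of the perturbation.

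**Step 1: Standard pairs persist.** The perturbed return map is $C^2$-close to
$$(t,z)\mapsto\big(t+R(z),\,F^m(z)\big),$$
uniformly in $t$. Under this unperturbed map, the new time coordinate on a standard pair has two derivatives in $s$ that are bounded independently of $m$.

Let $\tilde s$ be arclength on the image curve. Then $|ds/d\tilde s|\le1/\Lambda$. The density estimate, applied to constant $\rho$, gives $|d^2s/d\tilde s^2|\le C_0/\Lambda$. For large $m$, the new time coordinate therefore has both derivatives in $\tilde s$ bounded by $1/2$.

All the bounds hold with a margin, so they survive for small $\eta$. Cut the image into pieces of length in $[l,2l]$. Inductively, the law of the $j$-th crossing $(t_j,z_j)$ is a mixture of standard pairs, for every $j$.

**Step 2: The phase.** Suppose $t_j\le T<t_{j+1}$, and put $\Phi=(T-t_j)\,w(z_j)$. For large $N$, the window at $T$ meets at most two laps. Since $cH\le\varepsilon$, it is within $C\varepsilon$ of $\Gamma(\Phi+\cdot)$.

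By Kantorovich duality, it suffices to prove $|\mathbb E\Psi(\Phi)|\le C\varepsilon$ for every $P$-periodic, $1$-Lipschitz function $\Psi$ of mean zero with $|\Psi|\le D$.

**Step 3: Equidistribution on one pair.** On a standard pair, put $A=T-t(0)$ and $\Phi(s)=(T-t(s))\,w(z(s))$. For large $A$,
$$\Phi'=Ac\,(\xi\circ z)'+O(1),\qquad\Phi''=O(A),$$
with constants independent of $N$ and $m$.

Cut the pair into pieces of length about $A^{-2/3}$. Call a piece *good* if $|(\xi\circ z)'|\ge\alpha$ somewhere on it. By Lemma C.1, the other pieces have total probability at most $\varepsilon$.

On a good piece, $\Phi$ is within $O(A^{-1/3})$ of an affine function of slope at least $Ac\alpha/2$ in absolute value. The density is constant there up to a factor $1+O(A^{-2/3})$. So $\Phi$ sweeps almost uniformly through a number of periods of order at least $A^{1/3}$.

The condition $T<t_{j+1}$ reads $\Phi<NP+O(\eta)$. On a good piece it selects a subinterval, up to a set of relative length $O(A^{-1/3})$. We can therefore choose $S_0$, independently of $N$, so that every pair with $A\ge S_0$ satisfies
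$$\big|\mathbb E\big[\Psi(\Phi)\,\mathbf 1_{t_j\le T<t_{j+1}}\ \big|\ \text{pair}\big]\big|\le(D+1)\varepsilon.\tag{10}$$

Apply the same subdivision to $t_{j+1}=t(s)+NP/w(z(s))+O(\eta)$, with $N$ in place of $A$. On each good piece this quantity sweeps almost uniformly through an interval of length of order at least $N^{1/3}$. For large $N$, every pair therefore satisfies
$$\mathbb P\big(T-S_0-1\le t_{j+1}\le T\ \big|\ \text{pair}\big)\le2\varepsilon.\tag{11}$$

**Step 4: Summing over laps.** Call a pair *active* if $t(0)\in[T-2NP,\,T+1]$. Laps last between $\tfrac45NP-1$ and $\tfrac43NP+1$. For large $N$, only active pairs can contribute to the events in (10) and (11).

Each orbit belongs to at most four active pairs. So the total probability of the active pairs, summed over all $j$, is at most $4$.

Take $S=S_0+3$. The pairs with $A\ge S_0$ contribute at most $4(D+1)\varepsilon$ to $|\mathbb E\Psi(\Phi)|$, by (10). An orbit whose current pair has $A<S_0$ began its current lap in $[T-S_0-1,T]$. This is not its first lap, because $T\ge t_*+S$. By (11), applied to the preceding pair, such orbits have probability at most $8\varepsilon$. Hence $|\mathbb E\Psi(\Phi)|\le C\varepsilon$. ∎

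### C.3 Convergence implies robustness

Assume (1). Each cube $Q$ has a boundary of measure zero, so $\mathcal P_t^Q$ converges to a limit $\mathcal P_\infty^Q$. Choose $t_\circ$ such that $W(\mathcal P^Q_t,\mathcal P^Q_\infty)\le\varepsilon$ for all $Q$ and all $t\ge t_\circ$.

**Step 1: One loop for each cube.** Take $B\ge(H+\Delta)/\varepsilon$. Use Lemma A.2 to sample the target on $[t_\circ,t_\circ+B]$, conditioned on $\omega(0)\in Q$. Join the sampled paths cyclically by transits of duration $\Delta$. This gives a periodic path $\Gamma_Q$.

A window at a random phase of $\Gamma_Q$ lies inside one sampled path with probability at least $1-\varepsilon$. Given this event, its law is within $\varepsilon$ of an average of laws $\mathcal P_t^Q$ with $t\ge t_\circ$. Hence
$$W(\mathcal L_{\Gamma_Q},\mathcal P_\infty^Q)\le C\varepsilon .$$
Take the loop branch for each $\Gamma_Q$, and let $S$ be the largest of the times given by Lemma C.2.

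**Step 2: Entering the loops one group at a time.** Put
$$t_a^*=t_\circ+a(H+\Delta+S),\qquad 1\le a\le G.$$
Take an $n$-th power $M_0$ from Lemma A.2 for duration $t_G^*$. Divide each $Q$ into $G$ groups of $M_0$ cells. Place the section of its loop between the cells, within $2\varepsilon$ of $\Gamma_Q(0)$.

For group $a$, sample $M_0$ paths of the conditioned target on $[0,t_a^*-\Delta]$. Give each cell of the group a branch of duration $t_a^*$. Its guide follows one of these paths and then travels to $\Gamma_Q(0)$.

This branch maps the top face of the cell affinely, preserving orientation, onto a slab of $\mathcal B$ that has full length along the first axis. We match the first axis of the face with that of $\mathcal B$. Since $n-1\ge2$, the slabs can be taken disjoint. They are also disjoint from the image of the loop branch. Lemma A.1 realizes all these branches by one smooth inward field $g$.

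Decompose the uniform law on a cell into segments parallel to the first axis. Under $g$, each segment arrives as a straight segment of length $3l/2$ inside the cones, with uniform density and constant arrival time at most $t_a^*+\varepsilon$. Under every sufficiently small $C^2$ perturbation, it therefore arrives as a standard pair, no later than $t_a^*+1$.

**Step 3: All lead times.** Consider any such perturbation, and a group $a$.

- If $t\le t_a^*-\Delta-H$, its window law is within $C\varepsilon$ of $\mathcal P_t^Q$, by the choice of samples.
- If $t\ge t_a^*+S$, the same holds by Lemma C.2 and Step 1.

The remaining intervals $(t_a^*-\Delta-H,\ t_a^*+S)$ are pairwise disjoint. So at most one of the $G$ groups is uncontrolled at any time.

By (1), there is $\eta>0$ such that every system $\dot x=g(x)+p(t,x)$ with $\|p\|_{C^2}<2\eta$ stays in $\bar{\mathcal X}$ and is within forecast distance $C\varepsilon$ of $\omega$. Choose $\hat f\in\hat{\mathcal F}$ with $\|\hat f-g\|_{C^2}<\eta$. Then $\hat f$ robustly $C\varepsilon$-approximates $\omega$, which proves (2). ∎
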